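# A Method of Cumulants for High-dimensional CLTs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Berry–Esseen bound over hyper-rectangles for a random vector in $\mathbb R^p$ from bounds on its first $k$ cumulant tensors. No independence, mixing or martingale structure is assumed. Under a Statulevičius-type condition with parameter $\Delta$ and a sparse eigenvalue condition, the error is $O(\log^{3/2}(ep)/\Delta+\sqrt{\log(ep)/k})$, provided $\log(ep)$ is at most a small fixed power of $\min\{\Delta,k\}$. Both terms are optimal. A slower rate, still poly-logarithmic in $p$, holds for every correlation matrix. The results apply to $m$-dependence and graph dependence imposed on only $k$ observations at a time, to weighted dependency graphs, and to determinantal point processes.

## 1. Introduction

The method of cumulants is one of the most widely applicable routes to a central limit theorem for dependent data. If a standardized real variable $W$ has cumulants $|\kappa_r|\le r!\,\Delta^{2-r}$ for all $r\ge3$, then
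$$\sup_t|\mathbb P(W\le t)-\Phi(t)|\le C/\Delta ;\tag{1}$$
see Saulis and Statulevičius (1991). The dependence structure is needed only to verify the hypothesis.

High-dimensional inference calls for a different kind of bound. Let $\mathcal R_p$ be the class of hyper-rectangles in $\mathbb R^p$, let $Y$ be centered Gaussian with the covariance of $W$, and put
$$\mu(W,Y)\equiv\sup_{A\in\mathcal R_p}|\mathbb P(W\in A)-\mathbb P(Y\in A)|.$$
Suppose $W=n^{-1/2}\sum_iX_i$ has unit variances and the $X_i$ are independent and centered with $\|X_i\|_\infty\le B$. Then $\mu(W,Y)\le CB\log^{3/2}(ep)/\sqrt n$ (Chernozhukov, Chetverikov, Kato and Koike, 2026). Extensions to dependent data have proceeded one model at a time. Bong, Kuchibhotla and Rinaldo (2023), henceforth BKR, obtained the rate $n^{-1/2}$, up to logarithms, under $m$-dependence, and asked about dependency graphs.

The definitions displayed in BKR require only that distant *pairs* of observations be independent. Their proofs use the customary stronger property that distant blocks are independent. The distinction matters, because independence of all $k$-tuples does not imply a CLT for any fixed $k$ (Janson, 1988; Pruss, 1998). How many observations at a time must the assumption cover? An assumption of finite order controls finitely many cumulants, but it does not separate a summand from the rest of the sum, as Lindeberg's and Stein's methods require. This leads us to look for a high-dimensional version of (1).

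Theorem 2.1 provides one. From bounds on the cumulants of orders $3,\dots,k$, it gives
$$\mu(W,Y)\le C\left(\frac{\log^{3/2}(ep)}{\Delta}+\sqrt{\frac{\log (ep)}{k}}\right).\tag{2}$$

- Neither term can be improved (Theorem 2.5).
- The covariance may be singular. Only its principal submatrices of size $O(\log p)$ must be non-degenerate, and Theorem 2.2 drops even this at the cost of a slower rate.
- The dimension may be exponential in a small power of $\min\{\Delta,k\}$.
- For bounded summands with a dependency graph of order $k$ and degree less than $D$, one can take $\Delta\asymp\sqrt n/(D^2B^3)$. The order $k$ needed for a CLT is poly-logarithmic in $p$, whatever the degree.

The proof has two main steps. The first is an induction over coordinates. It shows that a smoothed rectangle is exponentially close in $L^2(W)$ to a polynomial of low degree, but it works only at a coarse smoothing scale. The second step reaches the optimal scale. Near the boundary of a rectangle, only a bounded number of constraints are typically close to binding, and those few coordinates can be treated by Fourier analysis.

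Section 2 states the results, Section 3 gives further applications, and Section 4 lists what remains open. Section 5 and the appendices contain the proofs.

### 1.1 Related work

Logarithmic dependence on $p$ for independent sums goes back to Chernozhukov, Chetverikov and Kato (2013). Rates near $n^{-1/2}$ were obtained by Chernozhukov, Chetverikov and Koike (2023) for non-degenerate covariance, and by Fang, Koike, Liu and Zhao (2023) under a condition on triples of coordinates. Chernozhukov et al. (2026) and Lopes and Masini (2026) removed the covariance restrictions.

For dependent data, besides BKR, see Fang and Koike (2021) on local dependence, Chang, Chen and Wu (2024) on mixing, Su and Sun (2026) on martingales, and arXiv:2612.26982 on physical dependence. Each uses a property of the full joint law.

Döring, Jansen and Schubert (2022) survey the method of cumulants. The multivariate versions known to us, such as Heuberger and Kropf (2018), are designed for fixed dimension.

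Exact moment matching has been studied in computer science. Diakonikolas et al. (2010) treat one halfspace. Klivans, Stavropoulos and Vasilyan (2026) show that $\widetilde O(p^3)$ Gaussian moments determine the probability of an intersection of $p$ halfspaces to constant accuracy. Our induction over coordinates is modelled on the telescoping arguments of Bazzi (2009) and Razborov (2009) for Boolean formulas.

## 2. High-dimensional Berry–Esseen bound under cumulant conditions

### 2.1 Setting and assumptions

Let $W\in\mathbb R^p$ be centered with finite moments of order $k\ge3$. We scale its coordinates so that $\Sigma\equiv\operatorname{Var}[W]$ has unit diagonal. Let $Y\sim N(0,\Sigma)$ and $\ell\equiv\log(ep)$.

Write $K_r$ for the tensor of joint cumulants $\kappa(W_{j_1},\dots,W_{j_r})$, and $\|K_r\|_\infty$ for its largest absolute entry. We measure tensors in the projective norm
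$$\|K\|_\pi\equiv\inf\Big\{\sum_u\prod_{a=1}^r\|v_{u,a}\|_\infty:\ K=\sum_uv_{u,1}\otimes\dots\otimes v_{u,r}\Big\}\ \ge\ \|K\|_\infty .$$
This norm is submultiplicative under $\otimes$, and $\|\mathbb E[X_1\otimes\dots\otimes X_r]\|_\pi\le\mathbb E\prod_a\|X_a\|_\infty$. If $W=\sum_ia_i\xi_i$ with scalar $\xi_i$, then
$$\|K_r\|_\pi\le\max_i\|a_i\|_\infty^r\sum_{i_1,\dots,i_r}|\kappa(\xi_{i_1},\dots,\xi_{i_r})|.\tag{3}$$
So summability of cumulants in the sense of Brillinger (1975) controls the norm, with no factor depending on $p$.

Our assumptions are
$$\|K_r\|_\pi\le r!\,\Delta^{2-r}\quad\text{for }3\le r\le k,\tag{CUM}$$
$$\lambda_{\min}(\Sigma_I)\ge\underline\sigma^2>0\quad\text{for }1\le|I|\le2100\,\ell,\tag{SP-EV}$$
where $\Sigma_I$ is the principal submatrix indexed by $I$. Set $T\equiv\min\{\Delta,\sqrt k\}$. Numerical constants have not been optimized.

### 2.2 Main results

**Theorem 2.1.** *Suppose that (CUM) and (SP-EV) hold and that $\ell\le T^{1/100}$. Then*
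$$\mu(W,Y)\le C\Big(\|K_3\|_\infty\,\ell^{3/2}+\frac{\sqrt\ell}{T}\Big),$$
*where $C$ depends only on $\underline\sigma$. In particular, (2) holds.*

**Theorem 2.2.** *Suppose that (CUM) holds and that $\delta\equiv k^{-1/2}+\Delta^{-1/9}\le1$. Then $\mu(W,Y)\le C\delta\log^{5/2}(ep/\delta)$ for a universal constant $C$.*

Call a graph on $[n]$ a *dependency graph of order $k$* for $X_1,\dots,X_n$ if $(X_i)_{i\in I}$ and $(X_i)_{i\in I'}$ are independent whenever $I$ and $I'$ are disjoint, no edge joins them, and $|I|+|I'|\le k$. Order $2$ is the pairwise notion, and any order $k\ge n$ is the usual one.

**Lemma 2.3.** *Let the $X_i$ be centered with $\|X_i\|_\infty\le B$, and let them have a dependency graph of order $k$ with maximal degree at most $D-1$. If $W=n^{-1/2}\sum_iX_i$ has unit variances, then (CUM) holds with $\Delta=\sqrt n/((2e)^3D^2B^3)$.*

**Corollary 2.4.** *In the setting of Lemma 2.3, if (SP-EV) holds and $\ell\le T^{1/100}$, then*
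$$\mu(W,Y)\le C\Big(\frac{D^2B^3\ell^{3/2}}{\sqrt n}+\sqrt{\frac\ell k}\Big).$$

Both terms are needed already when $D=1$ and $\Sigma=I_p$.

**Theorem 2.5.** *There are universal constants $c,p_0>0$ such that:*

1. *For all $p\ge1$, $k\ge3$ and all sufficiently large $n$, there are $k$-wise independent vectors $X_i$, uniform on $\{\pm1\}^p$, with $\mu(W,Y)\ge c\min\{1,\sqrt{\ell/k}\}$.*
2. *If $p\ge p_0$ and $\ell\le cn^{1/200}$, then i.i.d. standardized Bernoulli$(1/4)$ entries $X_{ij}$ give $\mu(W,Y)\ge c\,\ell^{3/2}/\sqrt n$.*

A lower bound of the second kind is known (Chernozhukov, Chetverikov and Koike, 2023, Proposition 2.1). We include the short derivation for completeness.

### 2.3 Comparisons with the existing literature

**$m$-dependent summands.** Both $m$-dependence and the $m$-ring dependence of BKR have $D\le2m+1$. For bounded summands and fixed variance parameters, BKR obtain a bound of order $m^2\ell^{3/2}\sqrt{\log(pn)}\log(en)/\sqrt n$. Corollary 2.4 removes the factor $\sqrt{\log(pn)}\log(en)$ and allows arbitrary graphs of finite order. It also replaces their conditional variance assumption on all partial sums by a condition on $\Sigma$. On the other hand, BKR allow heavy tails and a wider range of $p$.

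**The univariate method.** Suppose that $\|K_r\|_\pi\le(r!)^{1+\gamma}\Delta_0^{2-r}$ for all $r\ge3$. Since $r!\le(2r)^{r-2}$, (CUM) holds with $\Delta=\Delta_0/(2k)^\gamma$. Taking $k\asymp\Delta_0^{2/(1+2\gamma)}$ gives $T\asymp\Delta_0^{1/(1+2\gamma)}$, and $1/T$ is the classical univariate rate. Apart from the skewness term, dimension therefore costs only a factor $\sqrt\ell$.

## 3. Dependence of infinite range

In both examples $W$ is scaled to have unit variances.

**Weighted dependency graphs.** Let $\xi_1,\dots,\xi_n$ be centered real variables, and let $w_{ii'}\ge0$ be symmetric weights with row sums at most $D$. Suppose that
$$|\kappa(\xi_{i_1},\dots,\xi_{i_r})|\le\sum_{\text{trees on }[r]}\ \prod_{\text{edges }aa'}w_{i_ai_{a'}},\qquad 2\le r\le k .$$
Up to scaling, this is the uniform weighted dependency graph condition of Féray, Méliot and Nikeghbali (2019). Their examples include the high-temperature Ising model.

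Let $W=n^{-1/2}\sum_ia_i\xi_i$ with $\|a_i\|_\infty\le B$. By (3) and Cayley's formula, $\|K_r\|_\pi\le r^{r-2}nD^{r-1}(B/\sqrt n)^r$. The case $r=2$ gives $DB^2\ge1$, so (CUM) holds with the $\Delta$ of Lemma 2.3.

**Determinantal processes.** Let $\Xi$ be determinantal with Hermitian kernel $0\preceq H\preceq I$ and expected size $n$. Suppose $\sup_x\int|H(x,y)|\,dy\le D$ with $D\ge1$. Let $W$ be the centered version of $n^{-1/2}\sum_{x\in\Xi}f(x)$, where $\|f(x)\|_\infty\le B$.

The standard cumulant formula (Soshnikov, 2002) reads
$$K_r=n^{-r/2}\sum_{(V_1,\dots,V_u)}\frac{(-1)^{u-1}}u\int\bigotimes_{a=1}^uf(x_a)^{\otimes V_a}\prod_{a=1}^uH(x_a,x_{a+1})\,dx,\qquad x_{u+1}=x_1 .$$
The sum is over the at most $2^rr!$ ordered partitions of $[r]$. By the Schur test and $\|H\|_{\rm HS}^2\le n$, each absolute cycle integral is at most $nD^{r-2}$. Hence $\|K_r\|_\pi\le r!\,4B^2(2DB/\sqrt n)^{r-2}$. The case $r=2$ gives $8B^2\ge1$, so (CUM) holds for every $k$ with $\Delta=\sqrt n/(16DB^3)$.

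## 4. Discussion

Finitely many cumulants suffice for Gaussian approximation over hyper-rectangles at the optimal rate. We leave three questions open.

First, the restriction $\ell\le T^{1/100}$ is surely too strong. The lower bounds only force $\ell^{3/2}=o(\Delta)$ and $\ell=o(k)$. Second, we do not know the optimal rate without (SP-EV). Third, we do not know whether $\|\cdot\|_\pi$ can be replaced by the largest entry in (CUM). Our proof uses the projective norm in Lemma 5.1.

## 5. Proof techniques

We may assume that $A=\prod_j[a_j,b_j]$ is bounded with $a_j<b_j$, and that $\Sigma$ is non-singular. For the latter, replace $W$ by $\sqrt{1-\epsilon}\,W+\sqrt\epsilon\,Z$ with $Z$ an independent standard Gaussian vector. This preserves both assumptions. The bounds pass to the limit $\epsilon\to0$ because $Y$ does not charge boundaries of rectangles. We use the convention $0^0=1$.

### 5.1 From cumulants to polynomials

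Define tensors $J_s$ by expanding the exponential in
$$\Psi(\zeta)\equiv\exp\Big(\sum_{r=2}^k\frac{\langle K_r,\zeta^{\otimes r}\rangle}{r!}\Big)=e^{\zeta^\top\Sigma\zeta/2}\sum_{s\ge0}\langle J_s,\zeta^{\otimes s}\rangle .$$
Then $J_0=1$, $J_1=J_2=0$ and $J_3=K_3/6$. Also $\partial^\nu\Psi(0)=\mathbb EW^\nu$ for $|\nu|\le k$.

By submultiplicativity, $\|J_s\|_\pi$ is at most the coefficient of $z^s$ in $\exp(\sum_{r\ge3}\Delta^{2-r}z^r)$. For $\Delta\ge3$, evaluating this series at $z=\Delta^{1/3}$ gives
$$\|J_s\|_\pi\le8\Delta^{-s/3}.\tag{4}$$
For smooth complex-valued $G$, put
$$\mathcal E_s[G]\equiv\langle J_s,\mathbb E\nabla^sG(Y)\rangle,\qquad [G]_s\equiv\sup_{\|v_1\|_\infty,\dots,\|v_s\|_\infty\le1}\|\partial_{v_1}\cdots\partial_{v_s}G(Y)\|_2 .$$
The definition of the norm gives $|\mathcal E_s[G]|\le8\Delta^{-s/3}\sup_v|\mathbb E\,\partial_{v_1}\cdots\partial_{v_s}G(Y)|\le8\Delta^{-s/3}[G]_s$.

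**Lemma 5.1.** *Let $\Delta\ge3$ and let $Q$ be a polynomial. If $\deg Q\le k$, then $\mathbb EQ(W)=\sum_s\mathcal E_s[Q]$. If $\deg Q\le k/2$ and $[Q]_s\le\epsilon(\Delta^{1/3}/4)^s$ for all $s$, then $\|Q(W)\|_2\le4\epsilon$.*

*Proof.* For monomials, the identity follows by comparing coefficients in the definition of $\Psi$. Apply it to $|Q|^2$. The Leibniz rule and Cauchy–Schwarz give $|\mathcal E_s[|Q|^2]|\le8\epsilon^22^{-s}$, and these terms sum to $16\epsilon^2$. ∎

### 5.2 Induction over coordinates

Let $0<\rho\le1$. Let $\mathcal P_\rho$ be the class of products $F(x)=\prod_j\phi_j(x_j)$ in which every $\phi_j$ is holomorphic and bounded by $1$ on $\{|\operatorname{Im}z|<\rho\}$. For $\|v_a\|_\infty\le1$, Cauchy's inequality gives
$$|\partial_{v_1}\cdots\partial_{v_s}F|\le(2s/\rho)^s\quad\text{on }\{\|\operatorname{Im}\zeta\|_\infty<\rho/2\}.\tag{5}$$
Let $\Pi_d$ be the projection onto polynomials of degree at most $d$ in $L^2(Y)$. The Hermite expansion reads
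$$\Pi_dF(x)=\sum_{s\le d}\frac1{s!}\big\langle\mathbb E\nabla^sF(Y),\ \mathbb E(x+\mathrm iY)^{\otimes s}\big\rangle.\tag{6}$$
Thus $\partial_v\Pi_d=\Pi_{d-1}\partial_v$, and $[\Pi_dF]_s\le(2d/\rho)^s$ for all $s$. The next two lemmas are proved in Appendix B.

**Lemma 5.2.** *For $F\in\mathcal P_\rho$, $d\ge1$ and $s\ge0$, we have $[F-\Pi_dF]_s\le3p\,e^{-\rho\sqrt d/12}(4s/\rho)^s$.*

**Lemma 5.3.** *Let $\phi$ be holomorphic and bounded by $1$ on $\{|\operatorname{Im}z|<\rho\}$, let $d\ge1$, and put $\chi(x)\equiv(x/(8\sqrt d))^d$. There is a polynomial $q$ of degree at most $d$ such that, for all real $x$ and all $u\ge0$,*
$$|(\phi-q)^{(u)}(x)|\le(8u/\rho)^u\big\{C(d/\rho)e^{-c\rho\sqrt d}+|\chi(x)|\big\}.$$

**Proposition 5.4.** *Assume (CUM), $4\le4d\le k$ and $72d/\rho\le\Delta^{1/3}$. Then, for $F\in\mathcal P_\rho$ and universal constants $C,c>0$,*
$$\|(F-\Pi_dF)(W)\|_2+\Big|\mathbb EF(W)-\sum_{s\le d}\mathcal E_s[F]\Big|\le Cp^2(d/\rho)e^{-c\rho\sqrt d}.$$

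*Proof.* Put $\epsilon=Cp(d/\rho)e^{-c\rho\sqrt d}$, with constants chosen so that $\epsilon$ exceeds $e^{-d}$ and the error terms of Lemmas 5.2 and 5.3.

The Hermite recurrence gives $\|Y_jQ(Y)\|_2\le2\sqrt{\deg Q+1}\,\|Q(Y)\|_2$. Iterating it, for $\deg Q\le d$,
$$\|\chi^{(u)}(Y_j)Q(Y)\|_2\le d^u(\sqrt2/4)^d\|Q(Y)\|_2\le d^ue^{-d}\|Q(Y)\|_2.\tag{7}$$

Let $F_j=\prod_{l\le j}\phi_l$ and $P_j=\Pi_dF_j$, so that $F_0=P_0=1$. Let $q_j(x_j)$ approximate $\phi_j(x_j)$ as in Lemma 5.3. The polynomial
$$R_j\equiv P_j-q_jP_{j-1}=(P_j-F_j)+\phi_j(F_{j-1}-P_{j-1})+(\phi_j-q_j)P_{j-1}$$
has degree at most $2d$. Let $s\le2d$. By Lemmas 5.2 and 5.3, (7) and the Leibniz rule, the seminorms $[\,\cdot\,]_s$ of the three terms are at most
$$\epsilon(8d/\rho)^s,\qquad\epsilon(10d/\rho)^s,\qquad2\epsilon(18d/\rho)^s.$$
Lemma 5.1 therefore gives $\|R_j(W)\|_2\le16\epsilon$.

The same lemma gives $\|P_{j-1}(W)\|_2\le4$. By (7), $[\chi(x_j)P_{j-1}]_s\le e^{-d}(3d/\rho)^s$, so also $\|\chi(W_j)P_{j-1}(W)\|_2\le4\epsilon$. Hence $\|(\phi_j-q_j)(W_j)P_{j-1}(W)\|_2\le8\epsilon$. Now use
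$$F_j-P_j=\phi_j(F_{j-1}-P_{j-1})+(\phi_j-q_j)P_{j-1}-R_j .$$
Since $|\phi_j|\le1$, induction on $j$ yields $\|(F_p-P_p)(W)\|_2\le24p\epsilon$.

Finally, $\mathbb EP_p(W)=\sum_{s\le d}\mathcal E_s[P_p]$, and Lemma 5.2 gives $|\mathcal E_s[F-P_p]|\le8\epsilon\,18^{-s}$ for $s\le d$. ∎

### 5.3 High frequencies in a few coordinates

For the rest of this section we assume the hypotheses of Theorem 2.1, and constants may depend on $\underline\sigma$. Decreasing $\Delta$ preserves (CUM), so we take $\Delta=T$. Set
$$N=T^{1/100},\qquad w=N^{-4},\qquad\rho=N^{-6},\qquad S=\lceil2000\,\ell\rceil,\qquad\tau=c_1T,$$
where $c_1>0$ is a sufficiently small constant. We may assume that $N$ exceeds any given constant, since otherwise the theorem is trivial.

Call a quantity *negligible* if it is $O(e^{-cN^2})$. Because $\ell\le N$, a negligible quantity stays negligible when multiplied by a fixed power of $pT$.

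Let $\varphi_\Sigma$ be the density of $Y$. Let $\widetilde{\mathbb E}$ denote integration against the Edgeworth density $\sum_{s\le S}(-1)^s\langle J_s,\nabla^s\varphi_\Sigma\rangle$. On functions with bounded derivatives, $\widetilde{\mathbb E}=\sum_{s\le S}\mathcal E_s$.

**Proposition 5.5.** *Let $F\in\mathcal P_\rho$ and $|I|\le30$. Let $f\in L^1(\mathbb R^I)$ be continuous, with Fourier transform supported in $[-\tau,\tau]^I$. Then*
$$\big|\mathbb E[f(W_I)F(W)]-\widetilde{\mathbb E}[fF]\big|\le C\|f\|_1\,p^{-40}T^{-10}.$$
*For $I=\emptyset$ we read $f=\|f\|_1=1$.*

*Proof.* By Fourier inversion, it suffices to prove the bound $C(pT)^{-40}$ for $G=Fe^{\mathrm i\theta^\top x}$, where $\theta$ is supported on $I$ and $\|\theta\|_\infty\le\tau$.

**Low frequencies.** Suppose $\|\theta\|_\infty\le N^9$. Then $e^{-30}G\in\mathcal P_{N^{-9}}$. Proposition 5.4 applies with $d=\lceil N^{22}\rceil$, and its error is negligible. By (4) and (5), $|\mathcal E_s[G]|\le CN^{-2s}$ for $s\le d$. The terms with $s>S$ thus total at most $CN^{-2S}\le CT^{-40\ell}\le C(pT)^{-40}$.

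From now on $\|\theta\|_\infty>N^9$. We show that both $\widetilde{\mathbb E}G$ and $\mathbb EG(W)$ are negligible. By (SP-EV), $\varsigma\equiv(\theta^\top\Sigma\theta)^{1/2}\ge\underline\sigma\|\theta\|_\infty$.

**The Edgeworth side.** Write $Y=Y'+\xi v$ with $\xi=\theta^\top Y/\varsigma$ and $v=\Sigma\theta/\varsigma$. Then $\xi$ is standard normal and independent of $Y'$, and $\|v\|_\infty\le1$. Shift the contour of integration in $\xi$ by $\mathrm i\rho/4$. With (5) and the Leibniz rule, for $s\le S$,
$$|\mathcal E_s[G]|\le C(\|\theta\|_1+2S/\rho)^se^{-\rho\varsigma/4}\le\exp(CN\log N-cN^3).$$

**The side of $W$.** Take $d=\lceil N^{16}\rceil$. By Proposition 5.4, replacing $F$ by $\Pi_dF$ causes a negligible error. By (5) and (6), the absolute coefficients of $\Pi_dF$ sum to at most $(Cpd^2/\rho)^d\le\exp(CN^{17})$. It is therefore enough to show that
$$|\mathbb E[W^\nu e^{\mathrm i\theta^\top W}]|\le\exp(-cN^{18})\qquad\text{for }|\nu|\le d.\tag{8}$$

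For complex $\zeta$ with $\|\zeta\|_1\le T/2$, (CUM) gives
$$|\log\Psi(\zeta)-\zeta^\top\Sigma\zeta/2|\le2\|\zeta\|_1^3/T,\qquad|\Psi(\zeta)|\le e^{3\|\zeta\|_1^2/2}.\tag{9}$$
Cauchy's inequality at radius $\sqrt u/2$ then shows that $\|W_j\|_u\le3\sqrt u$ for even $u\le T^2$.

Put $g(t)=\mathbb E[W^\nu e^{\mathrm it\theta^\top W}]$, $\tilde g(t)=(\partial^\nu\Psi)(\mathrm it\theta)$ and $M=\lfloor T^2/2\rfloor$. The two functions have the same Taylor polynomial of degree $M-1$ at $0$. At $t=1$, Hölder's inequality bounds the remainder of $g$ by
$$(3T)^{d+M}\|\theta\|_1^M/M!\le(3T)^de^{-M},$$
for $c_1$ small. By (9) and Cauchy's inequality, $|\tilde g|\le d^de^{3T^2/8}$ on the disc of radius $T/(4\|\theta\|_1)\ge e^2$. So the remainder of $\tilde g$ is at most $2d^de^{-M}$.

Finally, $\|\theta\|_1\le30\|\theta\|_\infty\le30c_1T$, and (9) gives
$$|\tilde g(1)|\le d^d\sup_{\|z\|_1\le1}|\Psi(\mathrm i\theta+z)|\le d^d\exp\Big(-\frac{\varsigma^2}2+\|\theta\|_1+\frac12+\frac{2(\|\theta\|_1+1)^3}T\Big)\le d^de^{-c\|\theta\|_\infty^2}.$$
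These three estimates prove (8). ∎

### 5.4 Anti-concentration on the faces

For $a,b\in\mathbb R^p$, define the smooth function
$$\mathcal F(a,b)\equiv\mathbb E\prod_j\big(1\{Y_j\le b_j\}-1\{Y_j\le a_j\}\big).$$
Define $\widetilde{\mathcal F}$ in the same way using $\widetilde{\mathbb E}$. Let $\|\nabla^s\mathcal F\|_1$ be the sum of the absolute values of all $(2p)^s$ partial derivatives of order $s$.

**Lemma 5.6.** *For $1\le s\le2100\,\ell$, we have $\|\nabla^s\mathcal F\|_1\le(Cs^{5/2}\sqrt\ell)^s$ everywhere.*

The proof, in Appendix B, uses the normal cone argument of Nazarov (2003). Bounds of this type for $s\le3$ appear in Fang et al. (2023).

Since $\ell\le N$, the lemma implies $\|\nabla^{i+u}\mathcal F\|_1\le C\ell^{i/2}(CN^3)^u$ for $i\le30$ and $i+u\le2100\,\ell$. Moreover,
$$\widetilde{\mathcal F}(a,b)=\sum_{s\le S}\langle J_s,\nabla_x^s\rangle\,\mathcal F(a-x,b-x)\big|_{x=0}.$$
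So (4) gives
$$\|\nabla^{i+u}\widetilde{\mathcal F}\|_1\le C\ell^{i/2}(CN^3)^u\qquad(i\le30,\ u\le\lceil60\,\ell\rceil).\tag{10}$$

Fix $A$. With $\Lambda(z)=1/(1+e^{-z})$, put
$$h_j=1_{[a_j,b_j]},\qquad\phi_j(x)=\Lambda\Big(\frac{b_j+w-x}\rho\Big)\Lambda\Big(\frac{x-a_j+w}\rho\Big),\qquad\psi_j=h_j-\phi_j .$$
Set $F_{I,t}=\prod_{l\notin I}(\phi_l+t\psi_l)$ for $t\in[0,1]$, and $F_I=F_{I,0}$. Since $|\Lambda(z)|\le1$ for $|\operatorname{Im}z|\le\pi/2$, we have $F_I\in\mathcal P_\rho$. Let $U_j$ be the $3w$-neighborhood of $\{a_j,b_j\}$.

**Lemma 5.7.** *Let $1\le i\le30$ and $t\in[0,1]$. For each $I$ with $|I|=i$, let $f_I\in L^1(\mathbb R^I)$ satisfy $\|f_I\|_1\le v\le C$. Suppose that the $L^1$ mass of $f_I$ outside $\prod_{j\in I}U_j$ is negligible, uniformly in $I$. Then, up to a negligible term,*
$$\sum_{|I|=i}\big|\widetilde{\mathbb E}[f_IF_{I,t}]\big|\le Cv\,\ell^{i/2}.$$

*Proof.* Choose random endpoints $(a_l',b_l')$ independently over $l$. With probability $t$ they equal $(a_l,b_l)$. Otherwise they equal $(a_l-w-\rho\xi_l',\,b_l+w+\rho\xi_l)$, with independent logistic variables $\xi_l,\xi_l'$. An empty interval is replaced by the single point $0$.

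Then $\phi_l+t\psi_l=\mathbb E1_{[a_l',b_l']}$ almost everywhere. Outside an event of negligible probability, every endpoint has moved by at most $2w$.

Given the endpoints, the term indexed by $I$ is $\int f_I(y)\widetilde\Gamma_I(y)\,dy$. Here $\widetilde\Gamma_I(y)$ is, up to sign, the mixed derivative $\partial_e\widetilde{\mathcal F}$ in a selection $e$ of one endpoint for each $j\in I$, evaluated with those endpoints set to $y$. Any selection may be used.

By (10), $|\widetilde\Gamma_I|\le C\ell^{i/2}$. There are at most $p^{30}$ sets $I$, so the exceptional event and the mass outside $\prod U_j$ contribute negligibly.

In the remaining case, select endpoints within $5w$ of $y$. Expand about the common point $(a',b')$ to order $M=\lceil60\,\ell\rceil$. Summing over $I$ and $e$ gives
$$\sum_{|I|=i}\ \sup_{\prod U_j}|\widetilde\Gamma_I|\le\sum_{u<M}(5w)^u\|\nabla^{i+u}\widetilde{\mathcal F}(a',b')\|_1+(2p)^i(5w)^M\sup\|\nabla^{i+M}\widetilde{\mathcal F}\|_1 .$$
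By (10) and $wN^3=1/N$, this is at most $C\ell^{i/2}$. ∎

### 5.5 Removing the smoothing: proof of Theorem 2.1

**Band-limited majorants.** Let $\vartheta$ be the probability density proportional to $\prod_{n\ge1}\operatorname{sinc}^2(x/(4n^2))$, where $\operatorname{sinc}x=\sin x/x$. Its Fourier transform is supported in $[-1,1]$. The factors with $n\le\sqrt{|x|/8}$ are at most $1/4$, so
$$\int_{|z|\ge|x|}\vartheta(z)\,dz\le g(x)\equiv Ce^{-c\sqrt{|x|}}.$$
Also $g\le C\,g*\vartheta$, because $g(x)\le Cg(x-z)$ for $|z|\le1$. Put $\vartheta_\tau(x)=\tau\vartheta(\tau x)$.

The variation measure $|d\psi_j|$ has mass at most $4$, and $\|\psi_j\|_1\le Cw$. Both $|d\psi_j|$ and $|\psi_j|$ have negligible mass at distance more than $2w$ from $\{a_j,b_j\}$. By Fubini's theorem,
$$\int|\psi_j(x)-\psi_j(x-z)|\,\vartheta_\tau(z)\,dz\le\alpha_j(x)\equiv C\int(g*\vartheta)(\tau(x-y))\,|d\psi_j|(y).$$
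Set $\psi_j^\circ=\psi_j*\vartheta_\tau$ and $\beta_j=|\psi_j|*\vartheta_\tau+\alpha_j$. Then
$$|\psi_j-\psi_j^\circ|\le\alpha_j,\qquad|\psi_j|,|\psi_j^\circ|\le\beta_j,\qquad\|\alpha_j\|_1\le C/T,\qquad\|\beta_j\|_1\le Cw.$$
The functions $\psi_j^\circ,\alpha_j,\beta_j$ have Fourier support in $[-\tau,\tau]$ and negligible mass outside $U_j$.

**Expansion of the indicator.** Write $\psi_I=\prod_{j\in I}\psi_j(x_j)$, and define $\psi_I^\circ$ and $\beta_I$ similarly. Taylor's formula for $t\mapsto\prod_j(\phi_j+t\psi_j)$ gives
$$1_A=\sum_{|I|<30}\psi_IF_I+30\int_0^1(1-t)^{29}\sum_{|I|=30}\psi_IF_{I,t}\,dt.\tag{11}$$
On $[a_j,b_j]$ we have $\phi_j\ge1-2e^{-N^2}$. Hence $h_j\le(1+1/p)\phi_j$ and $0\le F_{I,t}\le eF_I$. It follows that $|1_A-G|\le R$, where
$$G=\sum_{|I|<30}\psi_I^\circ F_I,\qquad R=\sum_{1\le|I|<30}\sum_{j\in I}\alpha_j\beta_{I\setminus\{j\}}F_I+e\sum_{|I|=30}\beta_IF_I .$$

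Proposition 5.5 applies to each of the $O(p^{30})$ terms of $G$ and $R$. Therefore
$$|\mathbb P(W\in A)-\widetilde{\mathbb E}1_A|\le|\widetilde{\mathbb E}R|+|\widetilde{\mathbb E}[1_A-G]|+CT^{-10}.$$
Apply Lemma 5.7 to $R$, and to $1_A-G$ in the form given by (11). The right side is then at most
$$C\sum_{i=1}^{29}T^{-1}w^{i-1}\ell^{i/2}+Cw^{30}\ell^{15}+CT^{-10}\le C\sqrt\ell/T .$$

**The Edgeworth terms.** Put $\Phi_A(x)=\mathbb P(Y+x\in A)$. By (4) and Lemma 5.6, the terms of $\widetilde{\mathbb E}1_A$ with $s\ge4$ total at most $C\sum_{s\ge4}(CN^3T^{-1/3})^s\le C/T$. We conclude that
$$\Big|\mathbb P(W\in A)-\mathbb P(Y\in A)-\tfrac16\langle K_3,\nabla^3\Phi_A(0)\rangle\Big|\le C\sqrt\ell/T.\tag{12}$$
Lemma 5.6 bounds the cubic term by $C\|K_3\|_\infty\ell^{3/2}$. ∎

## Appendix A. Proofs of the remaining theorems

### A.1 Proof of Theorem 2.2

Put $L=\log(ep/\delta)$, $d=\lfloor1/(4\delta^2)\rfloor$ and $\rho=C_1L\delta$, with $C_1$ a large universal constant. If $\rho>1$, the claim is trivial. Otherwise Proposition 5.4 applies, with error at most $C\delta$. By (4) and (5), $\sum_{3\le s\le d}|\mathcal E_s[F]|\le C/(\rho^3\Delta)\le C\delta$. Thus
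$$|\mathbb EF(W)-\mathbb EF(Y)|\le C\delta\qquad\text{for all }F\in\mathcal P_\rho .$$

Let $A^u=\prod_j[a_j-u,b_j+u]$, and take $u=2\rho L$. The functions
$$F_\pm(x)=\prod_j\Lambda\big((b_j\pm u-x_j)/\rho\big)\,\Lambda\big((x_j-a_j\pm u)/\rho\big)$$
belong to $\mathcal P_\rho$. They satisfy $1_{A^{-2u}}\le F_-\le1_A\le F_+\le1_{A^{2u}}$, each inequality up to an error $2pe^{-2L}\le\delta$.

For Gaussian vectors with unit variances, Nazarov's (2003) inequality states that $\mathbb P(Y\in A^{2u}\setminus A^{-2u})\le Cu\sqrt\ell$. Hence $\mu(W,Y)\le C\delta L^2\sqrt\ell$. ∎

### A.2 Proof of Theorem 2.5

Define $u\ge0$ by $1-\Phi(u)=1/(2p)$. Mills' ratio gives $p\varphi(u)\asymp1+u\asymp\sqrt\ell$. So the maximum of $p$ independent standard normals has density at least $c\sqrt\ell$ on $[u,u+\ell^{-1/2}]$.

*Part 1.* We use a quadrature construction in the spirit of Benjamini, Gurel-Gurevich and Peled (2012). Gauss–Hermite quadrature with $k+1$ nodes has positive weights and reproduces the first $k$ Gaussian moments. Its nodes are zeros of a solution of $y''+(k+\frac32-\frac{x^2}4)y=0$. By Sturm comparison, they are at least $\pi/\sqrt{k+3/2}$ apart.

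Round the nodes to possible values of a normalized sum of $n$ independent signs. Solve the Vandermonde system for weights that reproduce the moments of orders $0,\dots,k$ of this sum. As $n\to\infty$, the solution tends to the quadrature weights, so it is eventually positive.

Draw the normalized sum from this law, and then draw a sign vector uniformly among those with that sum. Given the sum, the mean of a product of $s$ distinct signs is a polynomial of degree at most $s$ in the sum. Hence the signs are $k$-wise independent and uniform.

Use independent copies of this sign vector for the $p$ coordinates. For large $n$, the possible values of $\max_jW_j$ are at least $k^{-1/2}$ apart. They miss a subinterval of $[u,u+\ell^{-1/2}]$ of length $\frac13\min\{\ell^{-1/2},k^{-1/2}\}$. Comparing the two orthants at its endpoints proves the claim.

*Part 2.* Lemma 2.3 applies with $k=n$ and gives $T\asymp\sqrt n$. Inequality (12) extends by a limit to $A=(-\infty,u]^p$. The tensor $K_3$ is diagonal with entries $2/\sqrt{3n}$. For large $p$, the cubic term therefore has magnitude
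$$\frac{p(u^2-1)\varphi(u)\Phi(u)^{p-1}}{3\sqrt{3n}}\ge\frac{c\,\ell^{3/2}}{\sqrt n}.$$
For $p\ge p_0$ this is at least twice the error in (12). ∎

## Appendix B. Proofs of lemmas

### B.1 Proof of Lemma 2.3

We check that the scalar argument of Féray, Méliot and Nikeghbali (2016, Chapter 9) works for tensors. Fix $i_1,\dots,i_r$ with $r\le k$. Let $H$ be the graph on $[r]$ joining $a$ and $a'$ when $i_a$ and $i_{a'}$ are equal or adjacent. For $V\subseteq[r]$, put $M_V=\mathbb E\bigotimes_{a\in V}X_{i_a}$. Then $\|M_V\|_\pi\le B^{|V|}$, and $M_V$ factorizes over the connected components of $H[V]$.

The joint cumulant equals $\sum_\sigma(-1)^{|\sigma|-1}(|\sigma|-1)!\bigotimes_{V\in\sigma}M_V$, summed over partitions of $[r]$. Group the terms by the partition $\varpi$ obtained by splitting each block into its components.

The coefficient of $\bigotimes_{V\in\varpi}M_V$ is then a sum over partitions of the contracted graph $H/\varpi$ into independent sets. It equals the linear coefficient of the chromatic polynomial of $H/\varpi$. By deletion–contraction, its modulus is at most the number $\operatorname{ST}(H/\varpi)$ of spanning trees.

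A spanning tree of $H/\varpi$ extends to one of $H$, and marking the edges inside blocks recovers both $\varpi$ and the original tree. Hence $\sum_\varpi\operatorname{ST}(H/\varpi)\le2^{r-1}\operatorname{ST}(H)$.

Each of the $r^{r-2}$ trees on $[r]$ lies in $H$ for at most $nD^{r-1}$ tuples. Therefore
$$\|K_r\|_\pi\le2^{r-1}r^{r-2}nD^{r-1}(B/\sqrt n)^r\le r!\,(2e)^r\,DB^2\,(DB/\sqrt n)^{r-2}.$$
Unit variances force $DB^2\ge1$, and (CUM) follows. ∎

### B.2 Proof of Lemma 5.2

We first show that any $G$ holomorphic and bounded by $1$ on $\{\|\operatorname{Im}\zeta\|_\infty<\rho\}$ satisfies
$$\|(G-\Pi_dG)(Y)\|_2\le3p\,e^{-\rho\sqrt d/4}.\tag{13}$$
We may assume $\lambda^2\equiv\rho\sqrt d\ge1$. Put $a=\rho/\lambda\le1$ and $t=(1+a^2)^{-1/2}$. Let $Y',Y''$ be independent copies of $Y$, and set $\zeta=Y'+\mathrm iY''$. Define
$$G_1(x)=\mathbb E\big[G(x/t+\mathrm iaY'');\ \|Y''\|_\infty<\lambda\big].$$
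Its image under the Ornstein–Uhlenbeck operator is
$$G_2(x)\equiv\mathbb EG_1\big(tx+\sqrt{1-t^2}\,Y'\big)=\mathbb E\big[G(x+a\zeta);\ \|Y''\|_\infty<\lambda\big].$$
Since $|G_1|\le1$, we have $\|(G_2-\Pi_dG_2)(Y)\|_2\le t^d\le e^{-\rho\sqrt d/4}$.

The law of $\zeta$ is invariant under multiplication by unit complex numbers. The mean value property therefore gives
$$\mathbb E[G(x+a\zeta);\ \|\zeta\|_\infty<\lambda]=G(x)\,\mathbb P(\|\zeta\|_\infty<\lambda).$$
Thus $|G-G_2|\le2\mathbb P(\|\zeta\|_\infty\ge\lambda)\le2pe^{-\lambda^2/2}$, which proves (13).

For $s\le d/2$, apply (13) to $\partial_{v_1}\cdots\partial_{v_s}F$ with $\rho/2$ and $d-s$, using (5). For $s>d/2$, use $[F-\Pi_dF]_s\le(2s/\rho)^s\le2^{-d/2}(4s/\rho)^s$. ∎

### B.3 Proof of Lemma 5.3

Let $R=320\sqrt d$ and $t=\rho/(2R)$. The even periodic function $\phi(R\cos z)$ is bounded by $1$ for $|\operatorname{Im}z|\le t$. So its cosine coefficients satisfy $|c_n|\le2e^{-nt}$. Put $q(\zeta)=\sum_{n\le d}c_n\mathsf T_n(\zeta/R)$, where $\mathsf T_n$ is the Chebyshev polynomial. Let $|\zeta-x|\le\rho/8$.

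If $|x|\le3R/8$, then $\zeta$ lies in the ellipse $\{R\cos z:|\operatorname{Im}z|\le t/2\}$. There
$$|\phi-q|\le2\sum_{n>d}e^{-nt/2}\le(4/t)e^{-dt/2}.$$

If $|x|>3R/8$, then $R/4\le|\zeta|\le4|x|/3$. From $|\mathsf T_n(z)|\le(2|z|+1)^n$ we get
$$|\phi(\zeta)-q(\zeta)|\le(2d+3)(6|\zeta|/R)^d\le(40|x|/R)^d=|\chi(x)|.$$
Cauchy's inequality on the disc about $x$ completes the proof. ∎

### B.4 Proof of Lemma 5.6

By antisymmetry and continuity, assume $a_j<b_j$ for all $j$. A face $f$ consists of a set $I$ and a choice $y_j\in\{a_j,b_j\}$ for each $j\in I$. Write $|f|=|I|$, let $\varphi_I$ be the density of $Y_I$, and put
$$\Gamma_f=\varphi_I(y)\,\mathbb P\big(Y_l\in[a_l,b_l]\text{ for all }l\notin I\mid Y_I=y\big).$$
Up to sign, this is the mixed derivative of $\mathcal F$ in the chosen endpoints. Let $M=2\sqrt{s\ell}$ and $m_f=\max\{M,\|y\|_\infty\}$. For $i\ge1$ and $i+u+v\le s$, define
$$V(i,u,v)=\sum_{|f|=i}m_f^u\sum_{j_1,\dots,j_v\in I}|\partial_{y_{j_1}}\cdots\partial_{y_{j_v}}\Gamma_f|.$$

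**The case $v=0$.** Let $\mathcal N_f$ consist of the points $x+\Sigma\lambda$, where $x$ is in the relative interior of the face and $\lambda$ is supported on $I$ with outward signs. The nearest point of $A$ to $x+\Sigma\lambda$ in the $\Sigma^{-1}$ metric is $x$, so these sets are disjoint. A change of variables gives
$$\mathbb P(Y\in\mathcal N_f)=\Gamma_f\det\Sigma_I\int e^{-\lambda^\top y-\lambda^\top\Sigma_I\lambda/2}\,d\lambda,$$
where the integral is over an orthant.

If $\|y\|_\infty\le M$, restricting to $\|\lambda\|_\infty\le1/M$ bounds this below by $\Gamma_f(\underline\sigma^2/(e^2M))^i$. Such faces therefore contribute at most $(CM)^iM^u$.

Every other face has $m_f^u\Gamma_f\le\underline\sigma^{-i}m_f^ue^{-m_f^2/2}\le\underline\sigma^{-i}M^ue^{-2s\ell}$, and there are at most $(2p)^i\le e^{s\ell}$ faces. Hence $V(i,u,0)\le(C_1M)^{i+u}$ for some $C_1\ge1$.

**Induction on $v$.** Let $\gamma_l=\Sigma_I^{-1}\operatorname{Cov}(Y_I,Y_l)$. Its entries are at most $1/\underline\sigma$ in modulus, since $\gamma_l^\top\Sigma_I\gamma_l\le1$. Gaussian regression gives, for $j\in I$,
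$$\partial_{y_j}\Gamma_f=-(\Sigma_I^{-1}y)_j\Gamma_f-\sum_{l\notin I}\gamma_{lj}\big(\Gamma_{f,b_l}-\Gamma_{f,a_l}\big),$$
where the last two faces are obtained by adjoining an endpoint of coordinate $l$.

Apply the remaining $v-1$ derivatives and sum. Each face of size $i+1$ arises from $i+1$ smaller faces, so
$$V(i,u,v)\le C\big\{sV(i,u+1,v-1)+s^3V(i,u,v-2)+s^2V(i+1,u,v-1)\big\},$$
with the middle term absent when $v=1$. By induction, $V(i,u,v)\le(C_2s^2)^v(C_1M)^{i+u+v}$.

A derivative involving both $a_j$ and $b_j$ vanishes. Any other ordered derivative is determined by its face, the positions where its endpoints first occur, and its remaining indices. Thus
$$\|\nabla^s\mathcal F\|_1\le\sum_{i=1}^ss^iV(i,0,s-i)\le(Cs^2M)^s.\qquad∎$$
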